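# Learning Pareto-Optimal Rewards from Anonymous Preferences: Identifiability and Tight Sample Complexity for Multi-Objective Inverse Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

People who compare two outcomes weigh several objectives, and they weigh them differently. Usually neither the objectives nor the weights are observed. We prove that, when outcomes are sufficiently varied and the weights lie in a half-space, one binary Bradley–Terry comparison per anonymous annotator determines both, up to an affine change of coordinates. No parametric form is assumed for either. The recovery is Lipschitz stable, so a vector reward with $p$ parameters is learned to accuracy $\epsilon$ from $\widetilde\Theta(p/\epsilon^2)$ comparisons, the same rate as a scalar reward. The Pareto front is much harder. For every budget of comparisons per annotator, we determine the number of annotators it requires, up to constants in the exponent. If a fraction $\alpha$ of the population may be ignored, single comparisons require $(1/\alpha)^{\Theta(1/\sqrt\epsilon)}$ annotators. Polynomially many suffice exactly when each answers $\Omega(\epsilon^{-2}\log(1/\alpha))$ comparisons.

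## 1 Introduction

Cherukuri and Lala [1] pose the basic problem of preference-based multi-objective inverse reinforcement learning (MO-IRL): recover a latent vector reward, a cone of trade-offs and a Pareto front from noisy comparisons. Their analysis treats the vector returns as known and lets one weight vector generate the labels, which reduces the problem to logistic regression. It leaves open the case that motivates the problem, in which the objectives are unknown and people disagree.

That case appears underdetermined. Each label is a single bit, produced by weights that are never seen again. The data reveal only an unknown scalar function of the difference of two unknown vectors. We show that this function nevertheless fixes the vectors, and we determine the cost of learning them and their Pareto front.

### Contributions

- **Identifiability.** The number of objectives, the vector reward and the whole distribution of weights are identified (Theorem 5.1).
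- **Optimal learning of objectives.** Any model of the right dimension that predicts comparisons within $\delta$ has the right objectives within $O(\delta)$ (Theorem 5.2). This gives the optimal rate up to logarithms (Theorems 6.1 and 6.3).
- **The cost of the front.** We give matching exponents for every number of comparisons per annotator (Theorems 6.2 and 6.3). In particular, the $O(d/\epsilon^2)$ rate stated in [1] does not extend to heterogeneous populations.
- **Incomparability.** With a suitable known four-answer model, the objectives are learned up to relabeling in every dimension (Corollary 6.4).

## 2 Related Work

### 2.1 Preference Learning with Heterogeneous Annotators

When features are *known*, identification of the weight distribution is classical [2, 3]. Our half-space assumption and our use of Taylor coefficients come from that literature. With unknown rewards, Zhang et al. [4] prove generic identifiability for mixtures of two Bradley–Terry models. For unrestricted populations, single comparisons need not even identify the best outcome on average [5]. Aiyer and Shao [6] show that $\Theta(\log(1/\epsilon))$ repeated comparisons per user are necessary and sufficient to rank by average utility. We know of no earlier result that recovers unknown objectives and a nonparametric population together from single comparisons.

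### 2.2 Multi-Objective Reinforcement Learning

The closest work is by Drago et al. [7], who allow four answers: better, worse, indifferent and incomparable. They learn the distribution of comparisons, but their identifiability guarantees become vacuous for $d>3$. They conjecture that four answers impose an intrinsic limit on the number of identifiable objectives. Corollary 6.4 shows that there is no such limit when returns have a density. It uses a different response model that meets their desiderata.

### 2.3 Rigidity and Moment Methods

Debreu [8] recovered a scalar utility from choice probabilities with an unknown link. Related uniqueness results for vectors concern distance-like kernels, such as variograms and correlations [9, 10]. A preference kernel is antisymmetric and supplies no distance.

We borrow the vanishing first prolongation of the orthogonal algebra from differential geometry [11]. Our stability proof follows the compactness pattern of Korn's inequality and of inverse bounds for mixtures [12]. The front bounds build on the Chebyshev and moment-matching method of Wu and Yang [13].

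## 3 Preliminaries

Let $\mathbb B$ be the closed unit ball of $\mathbb R^d$, let $\sigma(t)=1/(1+e^{-t})$, and let $T_k$ be the $k$-th Chebyshev polynomial. For functions and random vectors, $\|\cdot\|$ is the $L^2$ norm. For matrices it is the operator norm.

A **link** $F$ maps a return difference $z\in\mathbb R^d$ to a probability vector over finitely many answers. A binary link is identified with its first coordinate.

**Definition 3.1 (Rigid Link).** A link is *rigid* if it is real analytic, has no nonzero period, and has a compact symmetry group
$$\operatorname{Aut}(F)=\{A\in GL_d:F\circ A=F\}.$$
A family of links is *admissible* if its members extend holomorphically to a common neighborhood of $\mathbb R^d$ and form a compact set under locally uniform convergence there.

## 4 Problem Formulation

Let $\mathcal X$ be a set of outcomes, such as policies, trajectories or responses, with a sampling distribution $\rho$. An unknown map $R:\mathcal X\to\mathbb B$ gives their vector returns.

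### Preference Feedback Model

Each annotator independently draws weights $w$ from an unknown population $\mu$. Given $w$, the answers are independent, and $x$ beats $y$ with probability $\sigma(\eta\,w\cdot(R(x)-R(y)))$. Here $\eta\ge1$ is fixed. A single comparison therefore has law
$$\mathbb P[x\succ y]=F_\mu(R(x)-R(y)),\qquad F_\mu(z)=\int\sigma(\eta\,w\cdot z)\,d\mu(w).$$
The **reward cone** is the convex cone generated by $\operatorname{supp}\mu$.

### Pareto Front

The margin by which all but a fraction $\alpha$ of annotators prefer $x$ to $y$ is
$$D_\alpha(x,y)=\sup\{t:\mu(w\cdot(R(x)-R(y))<t)\le\alpha\}.$$
Put $\mathcal P(\epsilon,\alpha)=\{y:D_\alpha(x,y)\le\epsilon\text{ for all }x\}$. Then $\mathcal P(0,0)$ is the weak Pareto front.

### Learning Objective

Objectives are defined only up to a change of coordinates, so we measure
$$\operatorname{err}(\hat R)=\inf_{A,b}\|R-A\hat R-b\|_{L^2(\rho)}\qquad\text{for }\hat R:\mathcal X\to\mathbb R^d.$$
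An **$(\epsilon,\alpha)$-front** is a set $\hat{\mathcal P}$ with
$$\mathcal P(\epsilon,\alpha)\subseteq\hat{\mathcal P}\subseteq\mathcal P(2\epsilon,0).$$
The tolerance $\alpha$ is needed because arbitrarily rare annotators cannot be detected. If every ball of radius $\epsilon/2$ centered in $\operatorname{supp}\mu$ has mass greater than $\alpha$, then $D_\alpha\le D_0+\epsilon$, and $\hat{\mathcal P}$ contains the entire true front.

### Assumptions

- **(A1)** The population is supported on $\mathcal W=\{w\in\mathbb B:w_1\ge\kappa\}$, and $\int ww^\top d\mu\succeq\kappa I$, for some $\kappa>0$.
- **(A2)** For $x\sim\rho$, the return $R(x)$ can be coupled with some $U\sim\nu$ so that $|R(x)-U|\le\tau$ almost surely. The law $\nu$ has a density that is positive on a connected open set $\Omega\subset\mathbb B$ and zero elsewhere.

After a rotation, the support condition in (A1) covers all weights in the simplex. When $\tau=0$, (A2) says that the returns have law $\nu$. Positive $\tau$ allows finite outcome sets.

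Unless stated otherwise, the positive constants $c,C,\epsilon_0$ depend only on $d,\eta,\kappa,\nu$. The notation $\widetilde O$ hides these constants and polylogarithmic factors.

## 5 Identifiability of Multi-Objective Reward Functions

**Theorem 5.1 (Identifiability).** Let $(R,\mu)$ and $(R',\mu')$ be models of dimensions $d$ and $d'$. Suppose each satisfies (A1) and has absolutely continuous returns. If their comparison probabilities agree for $\rho\otimes\rho$-almost every pair, then $d=d'$, and for some invertible $A$ and some $b$,
$$R=AR'+b\quad\rho\text{-a.s.},\qquad \mu'=(A^\top)_\#\mu .$$

Thus the reward cones correspond under $A^\top$. After a null set of outcomes is deleted, the Pareto orders and fronts coincide.

The next theorem makes the recovery of $R$ quantitative and covers other response models. Write $\zeta(\tau)=\exp(-\tau^{-1/(d+3)})$, with $\zeta(0)=0$.

**Theorem 5.2 (Stability).** Let $\mathfrak F$ be an admissible family, and let $\mathfrak F_0\subseteq\mathfrak F$ be a closed set of rigid links. There is a constant $C=C(\mathfrak F,\mathfrak F_0,\nu)$ with the following property. Let $F\in\mathfrak F_0$ and $G\in\mathfrak F$, let $R$ satisfy (A2), and let $R':\mathcal X\to\mathbb B$ be any measurable map. Put
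$$\delta=\|F(R(x)-R(y))-G(R'(x)-R'(y))\|_{L^2(\rho\otimes\rho)}.$$
If $\delta,\tau\le1/C$, then there are $A,b$ with $\|A\|,\|A^{-1}\|\le C$ and
$$\|R'-AR-b\|\le C(\delta+\zeta(\tau)).$$
The hypotheses hold for $\mathfrak F=\{F_\mu:\operatorname{supp}\mu\subseteq\mathcal W\}$ and $\mathfrak F_0=\{F_\mu:\mu\text{ satisfies (A1)}\}$.

The constant does not depend on how $R'$ is parametrized or trained.

### Role of the Assumptions

Without the half-space condition, every symmetric population gives $F_\mu\equiv1/2$. Some richness is also needed, since two outcomes yield only one number.

The symmetry condition in Definition 3.1 cannot be dropped either. On $\mathbb R^5$, consider the link given by Perazzo's cubic,
$$F(z)=\sigma(z_3z_2^2-2z_4z_1z_2+z_5z_1^2).$$
It has no nonzero period. Yet direct substitution gives $F(\psi(u)-\psi(v))=F(u-v)$ for the nonlinear map $\psi(u)=u+(0,0,u_1^2,u_1u_2,u_2^2)$.

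## 6 Sample Complexity of Preference-Based MO-IRL

### 6.1 Setup and Assumptions

- **(B1)** The reward lies in a known class $\mathcal R$ of maps $\mathcal X\to\mathbb B$. For each $t\in(0,1]$, this class has a sup-norm $t$-cover of size at most $(2/t)^p$, where $p\ge1$.
- **(B2)** Every function $f=R'-AR-b$ with $R'\in\mathcal R$ satisfies $\sup|f|\le\Lambda\|f\|$.

In a finite MDP with known dynamics, returns are linear in the occupancy measure, so $p=O(d|\mathcal S||\mathcal A|)$. Uniformly sampled occupancy measures satisfy (B2) with some finite $\Lambda$. They also satisfy (A2) with $\tau=0$ whenever the achievable returns have nonempty interior.

### 6.2 Theoretical Guarantees

**Theorem 6.1 (Learning the Objectives).** Assume (A1), (A2) and (B1). Let $N\ge2$ annotators each compare one independent pair from $\rho\otimes\rho$. With probability at least $1-\beta$, the estimate in Step 1 of Algorithm 1 satisfies
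$$\operatorname{err}(\hat R)\le C\sqrt{\frac{p\log N+\log^{d+1}N+\log(1/\beta)}{N}}+C\zeta(\tau).$$

The unknown population costs only the term $\log^{d+1}N$. For example, take $M$ items without features whose returns are evenly spread, so that $\tau=\widetilde O(M^{-1/d})$. Then $\widetilde O(Md/\epsilon^2)$ comparisons suffice for every $\epsilon\ge C\exp(-M^c)$.

Now let each annotator answer at most $m$ comparisons. For $0<\alpha\le\epsilon\le\epsilon_0$, put $\ell=\log(1/\alpha)$ and
$$\Phi_m=\begin{cases}\ell/\sqrt\epsilon,&m\le\ell/\sqrt\epsilon,\\[2pt] \ell^{4/3}/(m\epsilon^2)^{1/3},&\ell/\sqrt\epsilon\le m\le\ell/\epsilon^2,\\[2pt] \ell,&m\ge\ell/\epsilon^2.\end{cases}$$

**Theorem 6.2 (Learning the Front).** Assume (A1), (A2) with $\tau=0$, (B1) and (B2). With probability at least $2/3$, Algorithm 1 returns an $(\epsilon,\alpha)$-front using $\widetilde O(p\Lambda^2)\,e^{C\Phi_m}$ annotators.

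**Proof Sketch.**

1. **Reduction to one dimension.** Theorem 5.2 aligns the fitted objectives with the true ones. It remains to test whether a fraction $\alpha$ of the population lies $\Theta(\epsilon)$ below a threshold.
2. **Estimable polynomials.** With $e^{O(k)}$ annotators, one can estimate polynomials of degree $k$ on a window of width $L\asymp\min\{1,\sqrt{k/m}\}$.
3. **Amplification.** A Chebyshev polynomial magnifies the dissenters by $\exp(k\min\{1,\sqrt{\epsilon/L}\})$, up to constants in the exponent. This reaches $1/\alpha$ when $k\asymp\Phi_m$.

The full proof is in Appendix A.4.

### 6.3 Lower Bounds and Minimax Optimality

**Theorem 6.3 (Lower Bounds).** Let $d\ge2$, $\kappa\le1/(32(d+2))$ and $0<\alpha\le\epsilon\le\epsilon_0$. Consider algorithms that may choose pairs adaptively and must succeed with probability at least $2/3$.

(a) For each integer $p\ge32$, there is a class satisfying (B1), and (A2) with $\tau=0$ and $\nu$ uniform on $\mathbb B$, on which achieving $\operatorname{err}(\hat R)\le\epsilon$ requires $cp/\epsilon^2$ single comparisons. This holds even if $\mu$ is known.

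(b) There is a one-state MDP, with *known* rewards satisfying (A2) with $\tau=0$, in which finding an $(\epsilon,\alpha)$-front for all populations satisfying (A1) requires $ce^{c\Phi_m}$ annotators.

For fixed $p$ and $\Lambda$, the minimax number of annotators is therefore $\exp(\Theta(\Phi_m))$. Raising $m$ from $1$ to $\ell/\sqrt\epsilon$ does not change the order of the exponent.

### 6.4 Feedback with Incomparability

The front becomes cheap under a known link that singles out the coordinates. Put $a(z)=\prod_i\sigma(z_i)$ and $s(z)=\frac23e^{-|z|^2}$, and define
$$F_\succ=(1-s)a(z),\quad F_\prec=(1-s)a(-z),\quad F_\sim=s,\quad F_\parallel=(1-s)(1-a(z)-a(-z)).$$
This link meets the desiderata of [7]. Indifference is the most likely answer at zero. The correct strict preference prevails far along $\pm\mathbf 1$, and incomparability prevails far along every mixed sign vector.

**Corollary 6.4.** For this link and any $d$, assume (A2) with $\tau=0$ and (B1). With probability at least $1-\beta$, least squares on $N\ge2$ random comparisons gives
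$$\|\hat R-\Pi R-b\|\le C\sqrt{(p\log N+\log(1/\beta))/N}$$
for some permutation matrix $\Pi$ and some $b$. Under (B2), $\widetilde O(p\Lambda^2/\epsilon^2)$ comparisons therefore determine all coordinatewise dominance margins within $\epsilon$.

## 7 Algorithm for Pareto Front Recovery

**Algorithm 1.** The constants $C_1,C_2,C_*$ are fixed in Appendix A.4.

1. Collect $N$ single comparisons of random pairs. Choose $\hat R\in\mathcal R$ and a distribution $\hat\mu$ on $\mathcal W$ that minimize the mean squared prediction error, up to $1/N$.
2. Compute a dissent score $S(x,y)$ for each ordered pair.
   - If $m<C_*\ell/\sqrt\epsilon$, set $k=\lceil C_1\ell/\sqrt\epsilon\rceil$ and
   $$S(x,y)=\int T_k\Big(1+\tfrac14\big[\tfrac74\epsilon-w\cdot(\hat R(x)-\hat R(y))\big]\Big)^2d\hat\mu(w).$$
   - Otherwise, group outcomes by the grid cube of side $\epsilon^2$ that contains $\hat R(x)$, and choose one representative per group. Have $e^{C\Phi_m}$ fresh annotators compare each ordered pair of representatives $m$ times. Let $S(x,y)$ be the average of statistic (7) for the representatives of $x$ and $y$.
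3. Return $\hat{\mathcal P}=\{y:S(x,y)>5/2\text{ for all }x\}$.

### Computational Complexity

Step 1 is convex in $\hat\mu$ but not in $\hat R$. We make no running-time claim for it.

## 8 Conclusion and Future Work

Anonymous binary comparisons reveal the objectives of a population at the ordinary statistical rate. They also identify its Pareto front, but learning the front from polynomially many annotators requires many answers from each. The main remaining questions are the dependence of the constants on $d$ and the design of efficient fitting algorithms.

# Technical Appendix

## A Proofs

We use three elementary facts.

- **(Z)** An analytic function on a connected open set that vanishes on a set of positive measure is zero.
- **(N)** Let $F$ be rigid and let $E$ have positive measure. Then $u\mapsto F(u-\cdot)|_E$ is injective, and for each $u$ the rows of $DF(u-v)$, $v\in E$, span $\mathbb R^d$. Otherwise (Z) would give a nonzero period.
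- **(S)** A trilinear form that is symmetric in its first two arguments and antisymmetric in its last two is zero.

### A.1 Proof of Theorem 5.1

**Lemma A.1.** The link $F_\mu$ determines $\mu$ among probability measures with compact support in some open half-space $\{w\cdot a>0\}$. Under (A1), $F_\mu$ is rigid.

*Proof.* The expansion
$$\sigma(t)=\tfrac12+\sum_{i\ge0}\frac{2t}{t^2+(2i+1)^2\pi^2}$$
shows that the Taylor coefficient of each odd order $j$ has modulus at least $2\pi^{-j-1}$. Hence, for multi-indices $\gamma$ of odd order,
$$[z^\gamma]F_\mu=c_\gamma\int w^\gamma d\mu,\qquad |c_\gamma|\ge2\pi^{-|\gamma|-1}.\tag{1}$$
Let $\mu^-$ be the reflection of $\mu$ through the origin. The even moments of $\mu-\mu^-$ vanish, so $F_\mu$ determines this signed measure. The supports of $\mu$ and $\mu^-$ are disjoint, so its positive part is $\mu$.

If $F_\mu\circ A=F_\mu$, it follows that $(A^\top)_\#\mu=\mu$. Then $A^\top\Sigma A=\Sigma$ for $\Sigma=\int ww^\top d\mu\succ0$, so $\operatorname{Aut}(F_\mu)$ is compact.

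If $t$ is a period, then $\partial_1F_\mu(t)=\partial_1F_\mu(0)$, so
$$\int w_1[\sigma'(0)-\sigma'(\eta w\cdot t)]\,d\mu=0.$$
This forces $w\cdot t=0$ almost surely, and hence $t=0$. ∎

For a rigid $F$, fix an inner product $\langle\cdot,\cdot\rangle$ invariant under $\operatorname{Aut}(F)$. For an open ball $O$, let $\mathcal K$ be the space of smooth maps $k:O\to\mathbb C^d$ with
$$DF(u-v)\,(k(u)-k(v))=0\qquad(u,v\in O).\tag{2}$$

**Lemma A.2.** If $h:O\to\mathbb R^d$ is smooth and all $\partial_ih$ lie in $\mathcal K$, then $h$ is affine. Every real element of $\mathcal K$ is affine with skew linear part.

*Proof.* Fix $u_0\in O$. By (N), choose $v_1,\dots,v_d\in O$ so that the stacked matrices $DF(u_0-v_j)$ have rank $d$. Near $u_0$, (2) expresses $k(u)$ analytically in $u$ and linearly in the values $k(v_j)$. So every element of $\mathcal K$ is analytic, and $\dim\mathcal K\le d^2$.

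Applying $\partial_{u_i}+\partial_{v_i}$ to (2) shows that the commuting operators $\partial_i$ preserve $\mathcal K$. A joint eigenvector has the form $e^{\lambda\cdot u}a$ with $a\ne0$, and satisfies
$$(e^{\lambda\cdot z}-1)DF(z)a=0$$
for small $z$. By (N), applied to the real and imaginary parts of $a$, we get $\lambda=0$. Every eigenspace of a $\partial_i$ contains a joint eigenvector, so all $\partial_i$ are nilpotent. Thus $\mathcal K$ consists of polynomials.

If a real affine map $Mu+b$ lies in $\mathcal K$, then $DF(z)Mz\equiv0$. Hence $e^{tM}\in\operatorname{Aut}(F)$ for all $t$, and $M$ is skew.

The map $h$ is a polynomial. If its degree were at least two, some derivative $g$ of $h$, possibly $h$ itself, would have degree exactly two. Each $\partial_ig$ is then an affine element of $\mathcal K$. By (S), the form $\langle D^2g(\cdot,\cdot),\cdot\rangle$ vanishes, a contradiction. The last assertion follows by taking $h\in\mathcal K$. ∎

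**Lemma A.3.** Let $F$ be rigid on $\mathbb R^d$, and let $G$ be analytic on $\mathbb R^{d'}$ with $d'\le d$. Let $(U,U')$ be bounded, with $U$ absolutely continuous, and let $(V,V')$ be an independent copy. If $F(U-V)=G(U'-V')$ almost surely, then $d'=d$, $U=AU'+b$ almost surely, and $G=F\circ A$, with $A$ invertible.

*Proof.* Let $\Gamma$ be the support of $(U,U')$, with projections $S$ and $S'$. The identity holds on $\Gamma\times\Gamma$, and $S$ has positive measure. By (N), $u'$ determines $u$ on $\Gamma$. Since $\Gamma$ is compact, it is the graph of a continuous surjection $\varphi:S'\to S$.

Fix $(u_0,u_0')\in\Gamma$. By (N), there are points $(v_j,v_j')\in\Gamma$ and answers $o_j$ such that $\Theta(u)=(F_{o_j}(u-v_j))_{j\le d}$ has an analytic inverse near $u_0$. On $S'$ near $u_0'$,
$$\varphi(u')=\Theta^{-1}\big((G_{o_j}(u'-v_j'))_j\big).$$
Thus finitely many balls cover $S'$, on each of which $\varphi$ extends analytically.

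For one such ball $O'$, the set $\varphi(S'\cap O')$ has positive measure. Hence $d'=d$. By the area formula, we can shrink $O'$ so that $\varphi$ is a diffeomorphism there and $S'\cap O'$ has positive measure. By (Z),
$$F(\varphi(u')-\varphi(v'))=G(u'-v')\quad\text{on }O'\times O'.$$

Differentiating along the diagonal shows that $(\partial_i\varphi)\circ\varphi^{-1}$ satisfies (2) on balls in $\varphi(O')$. By Lemma A.2, locally $\partial_i\varphi=M_i\varphi+b_i$ with $M_i$ skew. Therefore
$$\langle\partial_i\partial_j\varphi,\partial_l\varphi\rangle=\langle M_i\partial_j\varphi,\partial_l\varphi\rangle,$$
which vanishes by (S). So $\varphi(u')=Au'+b$ on $O'$, and $G=F\circ A$ by (Z).

Finally, every $(u,u')\in\Gamma$ satisfies $F(u-v)=F(Au'+b-v)$ for all $v\in\varphi(S'\cap O')$. By (N), $u=Au'+b$. ∎

To prove Theorem 5.1, assume $d'\le d$ by symmetry. Lemmas A.1 and A.3 give $R=AR'+b$ and $F_{\mu'}=F_\mu\circ A$. Lemma A.1 then identifies $\mu'$. ∎

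### A.2 Proof of Theorem 5.2

The Bradley–Terry families qualify by Lemma A.1. Indeed, $\mu\mapsto F_\mu$ is continuous from the weak topology to holomorphic functions on $\{|\operatorname{Im}z|<1/\eta\}$.

Suppose the main assertion fails with $C=n$ for every $n$. Denote the counterexamples by $F_n,G_n,\delta_n,\tau_n$, and their true and fitted returns by $U_n,U_n'$. Realize them on one probability space, with a common $U\sim\nu$ and $|U_n-U|\le\tau_n$. The letter $V$ and tildes denote an independent copy of this whole collection.

**Step 1: Normalization.** Along a subsequence, $F_n\to F\in\mathfrak F_0$, $G_n\to G$, and $(U_n,U_n')$ converges in law. By Lemma A.3, the limit has the form $(U,AU+b)$ with $A$ invertible and $G\circ A=F$.

Choose $A_n,b_n$ so that $U_n'-A_nU_n-b_n$ is orthogonal to all affine functions of $U$. This is possible for large $n$ because $\operatorname{Cov}(U_n,U)\to\operatorname{Cov}(U)\succ0$. Moreover $(A_n,b_n)\to(A,b)$. Put
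$$h_n=A_n^{-1}(U_n'-A_nU_n-b_n),\qquad t_n=\|h_n\|,\qquad H_n=G_n\circ A_n.$$
The $h_n$ are uniformly bounded, $t_n\to0$, and $H_n\to F$ locally in $C^2$. Since the assertion fails, $t_n>0$ and $\delta_n+\zeta(\tau_n)=o(t_n)$.

Write $Z_n=U_n-V_n$, $Z=U-V$ and $g_n=(H_n-F_n)/t_n$. Then
$$\frac{H_n(Z_n+h_n-\tilde h_n)-H_n(Z_n)}{t_n}+g_n(Z_n)\longrightarrow0\quad\text{in }L^2.\tag{3}$$
In particular, $\|g_n(Z_n)\|\le C$.

**Step 2: Removing the discretization.** Let $f$ be the density of $\nu$. The density of $Z$ dominates the autocorrelation of $\min(f,1)$, which is continuous and positive at zero. So it is bounded below on a small cube $I$ centered at zero.

After shrinking $I$, the Taylor series of $H_n-F_n$ converge geometrically on $I$, uniformly in $n$. Hence $g_n$ is within $1$, in $C^1(I)$, of a polynomial $P_n$ of degree at most $D_n=\lceil C\log(1/t_n)\rceil$. Since $t_n\ge\zeta(\tau_n)$ for large $n$, we have $\tau_nD_n^{d+2}\to0$.

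Let $M_n=\sup_I|P_n|$. Markov's polynomial inequality gives $|DP_n|\le CD_n^2M_n$ on $I$. So $|P_n|\ge M_n/2$ on a subcube of side $cD_n^{-2}$. Because $|Z_n-Z|\le2\tau_n=o(D_n^{-2})$, the vector $Z_n$ lies in this subcube with probability at least $cD_n^{-2d}$. Thus $M_n\le CD_n^d$, and $g_n$ is $CD_n^{d+2}$-Lipschitz on $I$.

Choose $r>0$ with $B(0,3r)\subset I$. Then $g_n(Z_n)-g_n(Z)\to0$ uniformly on $\{|Z|<2r\}$. Replacing $Z_n$ by $Z$ in the first term of (3) costs $O(\tau_n)$ in $L^2$. Therefore
$$\Big[\frac{H_n(Z+h_n-\tilde h_n)-H_n(Z)}{t_n}+g_n(Z)\Big]\mathbf 1_{|Z|<2r}\longrightarrow0\quad\text{in }L^2.\tag{4}$$
The $g_n$ are bounded in $L^2(B(0,2r))$. Pass to a weakly convergent subsequence.

**Step 3: Strong convergence of $h_n/t_n$.** Fix $u_0\in\overline\Omega$ and a set $E\subset B(u_0,r)$ of positive measure on which $f$ is bounded below. Let $Q$ be a closed ball containing all values of $U$ and $U+h_n$.

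By (N), $u\mapsto F(u-\cdot)\in L^2(E)$ is an injective immersion, so it is bi-Lipschitz on $Q$. Its projections onto polynomials of increasing degree converge to it in $C^1(Q)$. Hence there are finitely many polynomials $\chi_j$ such that
$$J(u)=\Big(\int_E\chi_j(v)F(u-v)\,dv\Big)_j$$
is bi-Lipschitz on $Q$. Define $J_n$ in the same way from $H_n$. Then $J_n\to J$ in $C^1(Q)$, so the $J_n$ are eventually uniformly bi-Lipschitz.

Multiply (4) by the bounded weights $\omega_j(V)=\chi_j(V)\mathbf 1_E(V)/f(V)$ and average over the independent copy. On the event $\{|U-u_0|<r\}$ this gives
$$\frac{J_n(U+h_n)-J_n(U)}{t_n}=\Psi_n(U+h_n)-\Xi_n(U)+o_{L^2}(1),\tag{5}$$
where
$$\Psi_{n,j}(u)=t_n^{-1}\,\mathbb E\big[\omega_j(V)\big(H_n(u-V)-H_n(u-V-\tilde h_n)\big)\big],$$
$$\Xi_{n,j}(u)=\int_E\chi_j(v)g_n(u-v)\,dv.$$

Since $\mathbb E|\tilde h_n|\le t_n$, the $\Psi_n$ are bounded in $C^1(Q)$, and a subsequence converges uniformly. The $\Xi_n$ are uniformly bounded on $B(u_0,r)$ and converge pointwise there, by weak convergence of $g_n$. So the right side of (5) converges in $L^2$ to a bounded function of $U$.

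The lower Lipschitz bound on $J_n$ now makes $|h_n/t_n|^2$ uniformly integrable on this event. As $h_n\to0$ in probability, the left side of (5) equals $DJ(U)h_n/t_n+o_{L^2}(1)$. The matrix $DJ(U)$ has a bounded left inverse, so $h_n/t_n$ converges in $L^2$ on the event.

Cover $\overline\Omega$ by finitely many such balls. We obtain $h_n/t_n\to h(U)$ in $L^2$, where $h$ is bounded, has norm one, and is orthogonal to all affine functions.

**Step 4: Contradiction.** The first term in (4) converges in $L^2$ to $DF(Z)(h(U)-h(V))$. The second term is a function of $Z$. So there is a function $g$ with
$$DF(u-v)(h(u)-h(v))=g(u-v)$$
for almost all $u,v\in\Omega$ with $|u-v|<2r$.

Average this identity over small simultaneous shifts of $u$ and $v$. It then holds for mollifications of $h$, on each small ball compactly contained in $\Omega$. Differentiating along the diagonal and applying Lemma A.2 shows that these mollifications are affine there. Hence $h$ is locally affine, and it is affine because $\Omega$ is connected. This contradicts Step 3. ∎

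When $\tau=0$, the theorem and the Lipschitz continuity of $G$ also give
$$\|F(U-V)-G(A(U-V))\|\le C\delta.\tag{6}$$

### A.3 Proof of Theorem 6.1

On $[-2,2]$, the function $\sigma(\eta t)$ is within $1/N$ of a polynomial of degree $O(\log N)$ with coefficients of size $N^{O(1)}$. So $F_\mu$ is determined on $2\mathbb B$, up to $O(1/N)$, by $O(\log^dN)$ moments given to precision $N^{-O(1)}$. With (B1), the predictors therefore have a sup-norm $O(1/N)$-cover of log-size
$$H\le C(p\log N+\log^{d+1}N).$$

A predictor at distance $\delta$ from the truth has bounded excess squared loss, with mean $\delta^2$ and variance at most $C\delta^2$. Bernstein's inequality and a union bound over the cover show that the fitted predictor satisfies
$$\delta^2\le C(H+1+\log(1/\beta))/N$$
with probability at least $1-\beta$. Now apply Theorem 5.2. If $\delta$ or $\tau$ exceeds $1/C$, the claim follows instead from $\operatorname{err}(\hat R)\le1$. ∎

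### A.4 Proof of Theorem 6.2

**Lemma A.4.** Fix $K\ge1$ and $r>0$. Let $\mu,\tilde\mu$ be probability measures on $K\mathbb B$, each supported in a set $\{w\cdot a\ge1/K\}$ for its own unit vector $a$. There is $C=C(K,r,d,\eta)$ such that, for every integer $j\ge1$, the bound
$$\|F_\mu-F_{\tilde\mu}\|_{L^2(B(0,r))}\le e^{-Cj}$$
implies $|\int\phi\,d(\mu-\tilde\mu)|\le1$ for every polynomial $\phi$ of degree at most $j$ with $0\le\phi\le e^j$ on $K\mathbb B$.

*Proof.* Expanding in Legendre polynomials shows that a polynomial of degree at most $D$, where $D\ge1$, has absolute coefficient sum at most $C_d^D$ times its $L^2([-1,1]^d)$ norm. Here $C_d\ge1$.

The function $f=F_\mu-F_{\tilde\mu}$ is uniformly bounded on a polydisc of some fixed radius $r_1$. Fix $0<s<\min\{1,r/\sqrt d,r_1/(4C_d)\}$. On $[-s,s]^d$, the degree-$D$ Taylor remainder of $f$ is $O((2C_d)^{-D})$. Hence, for $|\gamma|\le D$,
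$$|[z^\gamma]f|=O\big(s^{-|\gamma|}(C_d^D\|f\|+2^{-D})\big).$$
Given any $C'$, take $D$ to be a large multiple of $j$, and then take $C$ large. By (1), the odd moments of $\mu$ and $\tilde\mu$ of order at most $C'j$ agree within $e^{-C'j}$.

Let $a$ be the unit vector for $\mu$, and put
$$\chi(w)=\mathbb P\big[\operatorname{Bin}\big(j',\tfrac12(1+w\cdot a/K)\big)>j'/2\big].$$
This polynomial takes values in $[0,1]$ on $K\mathbb B$. By Hoeffding's inequality, some $j'=O(j)$ gives $1-\chi\le e^{-j}/4$ on $\operatorname{supp}\mu$ and $\chi\le e^{-j}/4$ on $\operatorname{supp}\mu^-$.

The product $\phi\chi$ has degree $O(j)$ and coefficient sum $e^{O(j)}$. For large $C'$,
$$\int\phi\,d\mu\le\int\phi\chi\,d(\mu-\mu^-)+\tfrac12\le\int\phi\chi\,d(\tilde\mu-\tilde\mu^-)+1\le\int\phi\,d\tilde\mu+1.$$
The reverse inequality follows by symmetry. ∎

**Reduction to a test.** By Appendix A.3, $N=\widetilde O(p\Lambda^2)e^{C\Phi_m}$ comparisons give
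$$\delta\le\min\{c\epsilon/\Lambda,\ e^{-C'\Phi_m}\}$$
with probability at least $5/6$, for any prescribed constants $c,C'$. Theorem 5.2 and (B2) then give $\sup|\hat R-AR-b|\le C\Lambda\delta$.

Fix $x,y$ and put $z=R(x)-R(y)$. In the first branch of the algorithm, let $\tilde z=A^{-1}(\hat R(x)-\hat R(y))$. In the second, let $\tilde z$ be the true return difference of the two representatives. In both cases $|\tilde z-z|\le\epsilon/4$. Consequently:

- $D_0(x,y)>2\epsilon$ implies **(H0)**: $w\cdot\tilde z\ge7\epsilon/4$ almost surely.
- $D_\alpha(x,y)\le\epsilon$ implies **(H1)**: $\mu(w\cdot\tilde z\le5\epsilon/4)\ge\alpha$.

It suffices to show, for all pairs at once, that $S\le5/2$ under (H0) and $S>5/2$ under (H1). We use the bound
$$T_k(1+s)^2\ge\tfrac14(1+\sqrt{2s})^{2k}\ge\tfrac14e^{k\min\{1,\sqrt s\}}\qquad(s\ge0).$$

**First branch.** Here $k=O(\Phi_m)$. Let $\tilde\mu=(A^\top)_\#\hat\mu$ and
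$$\phi(w)=T_k\big(1+\tfrac14[\tfrac74\epsilon-w\cdot\tilde z]\big)^2,$$
so that $S=\int\phi\,d\tilde\mu$. Under (H0), $\int\phi\,d\mu\le1$. Under (H1), $\int\phi\,d\mu\ge\alpha T_k(1+\epsilon/8)^2\ge4$ if $C_1$ is large.

The density of $U-V$ is bounded below near zero, so (6) gives $\|F_\mu-F_{\tilde\mu}\|_{L^2(B(0,r))}\le C\delta$. The bounds on $A$ and $A^{-1}$ give the support conditions of Lemma A.4. That lemma, with $j=O(k)$, yields $S\le2$ under (H0) and $S\ge3$ under (H1).

**Second branch.** Put $k=\lceil C_2\Phi_m\rceil$ and $L=4\sqrt{k/m}$, where $C_2\ge1$. Since $\Phi_m\le\ell/\sqrt\epsilon$, taking $C_*$ large relative to $C_2$ ensures $m\ge8k$.

An annotator's answers are Bernoulli with mean $q=\sigma(\eta w\cdot\tilde z)$. Let $q_0=\sigma(7\eta\epsilon/4)$. Under (H0), $q\ge q_0$ almost surely. Under (H1), $q\le q_0-c\epsilon$ with probability at least $\alpha$. Factor
$$Q(q)=T_k\Big(1+\frac{q_0-q}{2L}\Big)^2=4^{k-1}\prod_{i=1}^{2k}\Big(\xi_i+\frac{q_0-q}{2L}\Big),\qquad\xi_i\in[0,2].$$

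Let $\bar q$ be the mean of the first $\lfloor m/2\rfloor$ answers. From the rest, form $2k$ disjoint blocks of size $\lfloor m/(4k)\rfloor$. Define $\hat Q$ by replacing $q$ in each factor with the mean of its own block. The statistic is
$$Y=\hat Q\,\mathbf 1\{|\bar q-q_0|\le2L\}+\frac8\alpha\,\mathbf 1\{\bar q<q_0-2L\}.\tag{7}$$

Condition on $q$ and put $s=|q-q_0|/L$. Then $\hat Q$ is independent of $\bar q$ and has mean $Q(q)\ge0$. Each block mean has variance at most $L^2$, so $\mathbb E\hat Q^2\le(6+2s)^{4k}$. Hoeffding's bound $\mathbb P(|\bar q-q|\ge t)\le2e^{-mt^2/2}$ gives
$$\mathbb P(|\bar q-q|\ge2L)\le2e^{-32k}\le\alpha/8,$$
$$\mathbb P(|\bar q-q_0|\le2L)\le2e^{-2ks^2}\le(6+2s)^{-4k}\quad\text{if }s>4.$$
These estimates have three consequences.

1. For all $q$, we have $\mathbb E[Y\mid q]\ge0$ and $\mathbb E[Y^2\mid q]\le14^{4k}+64/\alpha^2\le e^{Ck}$.
2. For $q\ge q_0$, each term of (7) has mean at most $1$. Here we use $Q(q)\le1$ when $s\le4$.
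3. For $q\le q_0-c\epsilon$, we have $Q(q)\ge8/\alpha$ if $C_2$ is large. This holds because $k\ge C_2\ell$ and
$$k^2\epsilon/L=\tfrac14k^{3/2}\epsilon\sqrt m\ge\tfrac14C_2^{3/2}\ell^2.$$
Hence $\mathbb E[Y\mid q]\ge(8/\alpha)\,\mathbb P(\bar q\le q_0+2L)\ge4/\alpha$.

So $\mathbb EY\le2$ under (H0), and $\mathbb EY\ge4$ under (H1). There are at most $C\epsilon^{-4d}\le e^{C\ell}$ pairs of representatives. By Chebyshev's inequality and a union bound, $e^{C\Phi_m}$ annotators estimate all the means within $1/2$ with probability at least $5/6$. ∎

### A.5 Proof of Theorem 6.3

**Part (a).** Let $\rho$ be uniform on $\mathbb B\times\{1,\dots,2p\}$. For $\theta\in[0,1]^p$, let $R_\theta(u,i)$ be $u$ rotated through angle $\theta_i$ in the first coordinate plane, with $\theta_i=0$ for $i>p$. This class satisfies (B1), and all its returns are uniform on $\mathbb B$.

For $s\in(0,1]$, the Varshamov–Gilbert bound gives at least $2^{p/8}$ points of $\{0,s\}^p$ at mutual Hamming distance at least $p/8$. Distinct points satisfy $\|R_\theta-R_{\theta'}\|\ge cs$.

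Suppose one $\hat R$ has error at most $\epsilon$ for both $\theta$ and $\theta'$. The coordinates of each reward are centered and orthogonal, with norm $(d+2)^{-1/2}$. They lie within $\epsilon$ of a common space of dimension at most $d$, so the two coordinate spans are within angle $C\epsilon$. Thus $\|R_{\theta'}-MR_\theta\|\le C\epsilon$ for some matrix $M$. The blocks $i>p$ force $\|M-I\|\le C\epsilon$, and so $s\le C\epsilon$.

Take $s$ to be a larger multiple of $\epsilon$. A successful estimate then identifies $\theta$. Each comparison contributes Kullback–Leibler divergence at most $Cs^2$, so Fano's inequality gives $N\ge cp/\epsilon^2$.

**Part (b): The instance.** Take one state and $d+1$ actions, with discounted returns $0$, $e_2$ and $-e_j$ for $j\ne2$. Outcomes are distributions over actions, and $\rho$ is uniform. Let $y_0$ and $x_0$ be the actions with returns $0$ and $e_2$.

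Let $\mu_*$ be uniform on the ball of radius $1/4$ about $(\frac12,\frac12,0,\dots,0)$. Given laws $\lambda_0,\lambda_1$ on $[0,\frac14]$, let $\mu_i$ be the equal mixture of $\mu_*$ and the law of $(\frac12,\theta,0,\dots,0)$ with $\theta\sim\lambda_i$. Both populations satisfy (A1). We will arrange that
$$\operatorname{supp}\lambda_0\subseteq[3\epsilon,\tfrac14],\qquad\lambda_1(\{0\})>2\alpha.\tag{8}$$

Under $\mu_0$, we have $D_0(x_0,y_0)\ge3\epsilon$, so every valid front excludes $y_0$. Under $\mu_1$, the outcome $y_0$ is optimal for more than a fraction $\alpha$ of annotators, so every valid front includes it. A successful algorithm must therefore distinguish the two populations.

**Moment matching.** Let
$$k=\Big\lfloor\frac{\ell}{384\eta}\min\Big\{\epsilon^{-1/2},\Big(\frac{\ell}{m\epsilon^2}\Big)^{1/3}\Big\}\Big\rfloor.$$
If $k<\ell$, then $\Phi_m=O(\ell)$. Take $\lambda_0=\delta_{1/4}$ and $\lambda_1=(1-4\alpha)\delta_{1/4}+4\alpha\delta_0$. The populations are at total variation distance $2\alpha$, so at least $1/(6\alpha)$ annotators are needed.

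Now suppose $k\ge\ell$, so that $k\ge c\Phi_m$. Put $r=\eta^{-1}\min\{1,\sqrt{k/m}\}$. The choice of $k$ gives
$$384\,\epsilon k^2\le\ell^2r.\tag{9}$$
In particular, $3\epsilon\le r/8$.

Let $\theta_0,\dots,\theta_k$ be the extremal points of $T_k$, rescaled to $[3\epsilon,3\epsilon+r/8]$. Lagrange interpolation gives $P(0)=\sum_jc_jP(\theta_j)$ for every polynomial $P$ of degree at most $k$. The $c_j$ sum to one and alternate in sign. Hence, by (9),
$$T:=\sum_j|c_j|=T_k(1+48\epsilon/r)\le e^{k\sqrt{96\epsilon/r}}\le\alpha^{-1/2}.$$
Define
$$\lambda_0=\frac2{T+1}\sum_{c_j>0}c_j\delta_{\theta_j},\qquad\lambda_1=\frac2{T+1}\Big(\delta_0+\sum_{c_j<0}|c_j|\delta_{\theta_j}\Big).$$
These are probability measures on $[0,r/4]$. They satisfy (8) and share their first $k$ moments.

**Indistinguishability.** Fix a deterministic adaptive strategy that asks one annotator $m$ questions. Let $P_\theta$ be the vector of transcript probabilities when the annotator has parameter $\theta$. Each entry is a product of terms $\sigma(\pm\eta(z_1/2+\theta z_2))$ with $|z_2|\le1$. For complex $t$ with $|\operatorname{Im}t|\le1$,
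$$|\sigma(t)|+|\sigma(-t)|=\frac{1+|e^t|}{|1+e^t|}\le\frac1{\cos(\operatorname{Im}t/2)}\le e^{(\operatorname{Im}t)^2/4}.$$
Induction on the number of questions gives $\|P_\theta\|_1\le e^{m\eta^2r^2/4}\le e^{k/4}$ for complex $|\theta|\le r$.

By Cauchy's estimate, the $j$-th Taylor coefficient of $P_\theta$ has $\ell^1$ norm at most $e^{k/4}r^{-j}$. The terms with $j\le k$ cancel between $\lambda_0$ and $\lambda_1$, so
$$\Big\|\int P_\theta\,d(\lambda_0-\lambda_1)\Big\|_1\le e^{k/4}\sum_{j>k}4^{-j}\le e^{-k}.$$

Switch the annotators from $\mu_0$ to $\mu_1$ one at a time, treating all other annotators as part of the algorithm's randomness. With $n$ annotators, the two transcript laws are within total variation distance $ne^{-k}$. Success requires $n\ge e^k/3$. ∎

### A.6 Proof of Corollary 6.4

The coordinate $F_\sim$ rules out periods and forces every $A\in\operatorname{Aut}(F)$ to be orthogonal. Such an $A$ also preserves $\sum_i\log\sigma(z_i)$. Since
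$$\log\sigma(t)=-\log2+t/2-t^2/8+t^4/192-\cdots,$$
it preserves $\sum_iz_i$ and $\sum_iz_i^4$. The maximizers of the latter on the unit sphere are the vectors $\pm e_i$, so $A$ is a permutation matrix. Thus $F$ is rigid, and $\operatorname{Aut}(F)$ is the permutation group.

Apply Theorem 5.2 with $\mathfrak F=\mathfrak F_0=\{F\}$. The smooth map $A\mapsto F(A(U-V))\in L^2$ equals $F(U-V)$ only at permutation matrices. Its derivative there is injective, since a kernel element would generate a nontrivial one-parameter subgroup of $\operatorname{Aut}(F)$.

The matrix $A$ from Theorem 5.2 lies in a fixed compact subset of $GL_d$. So (6) gives $\|A-\Pi\|\le C\delta$ for some permutation matrix $\Pi$, and hence $\|\hat R-\Pi R-b\|\le C\delta$. This bound is trivial when $\delta>1/C$. Finally, Appendix A.3, with answers encoded as indicator vectors and no link to estimate, gives $\delta^2\le C(p\log N+\log(1/\beta))/N$. ∎

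## B Limitations

**Constants.** The stability constant comes from a compactness argument and is not explicit. Tightness refers to $p$, $\epsilon$, $\alpha$ and $m$ at fixed $d,\eta,\kappa,\nu$. For the front, the bounds match only up to constants in the exponent.

**Dimension and richness.** Theorem 5.1 identifies $d$, but the finite-sample results take it as given. Exact identification, Theorem 6.2 and Corollary 6.4 require returns with a density.

**Repeated answers.** For $m>1$, an annotator's answers are assumed independent given the weights, even when a pair is repeated.
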